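# Temperature-uniform stability of mean-field Langevin descent–ascent and its particle system

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mean-field Langevin descent–ascent (MFL-DA) is locally stable at each fixed temperature. It approximates the underlying zero-sum game only as the temperature tends to zero, and the known basins of attraction give no control in that limit. We prove that, near a nondegenerate finitely supported equilibrium, the basin contains a Wasserstein ball whose radius does not depend on the temperature. At inverse temperature $\beta$, a number $N$ of particles independent of $\beta$ approaches the equilibrium of the unregularized game and stays near it up to time $e^{\theta\beta N}$. We also obtain an open set of nonconvex–nonconcave payoffs, containing a rescaled copy of every matrix game, for which MFL-DA converges from all initial data at all temperatures. The mechanism is that mass crosses barriers of different heights at exponentially different rates, so the single-timescale dynamics generates its own separation of timescales.

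## 1 Introduction

Let $\mathcal X=\mathcal Y=\mathbb T^n$ and let $f:\mathcal X\times\mathcal Y\to\mathbb R$ be smooth. A mixed Nash equilibrium (MNE) is a saddle point of $\iint f\,d\mu\,d\nu$ over probability measures, where $\mu$ minimizes and $\nu$ maximizes. To compute one, Domingo-Enrich et al. (2020) proposed the dynamics

$$
\partial_t\mu_t=\beta^{-1}\Delta\mu_t+\nabla\cdot\Big(\mu_t\nabla_x\!\int f\,d\nu_t\Big),\qquad
\partial_t\nu_t=\beta^{-1}\Delta\nu_t-\nabla\cdot\Big(\nu_t\nabla_y\!\int f\,d\mu_t\Big).
$$

We treat both players at once. Regard $m=(\mu,\nu)$ as a measure on $\mathcal Z=\mathcal X\sqcup\mathcal Y$, and define its potential by $Km(x)=\int f(x,\cdot)\,d\nu$ and $Km(y)=-\int f(\cdot,y)\,d\mu$. The dynamics and the zero-sum property become

$$
\partial_tm_t=\beta^{-1}\Delta m_t+\nabla\cdot(m_t\nabla Km_t), \tag{1}
$$

$$
\langle K\sigma,\sigma\rangle=0\quad\text{for every signed measure }\sigma. \tag{2}
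$$

We write $\|\cdot\|$ for the total variation norm and $W_2$ for the sum of the two players' Wasserstein distances. Equation (1) has a unique stationary solution $m^\beta$, the entropically regularized MNE.

Wang and Chizat (2024) asked whether (1) converges. Seo, Shin, Monmarché and Choi (2026) proved exponential convergence from a $W_2$-ball around $m^\beta$, while Mourrat and Pillaud-Vivien (2026) showed that global convergence can fail. The radius of that ball depends on $\beta$. Since solving the original game requires $\beta\to\infty$, we ask whether a basin of fixed size survives this limit. The answer involves the barriers of the equilibrium potential.

A *landscape* is a smooth Morse function $\bar V$ on $\mathcal Z$ with minimum $0$ on each torus. Its zeros $z_1,\dots,z_k$ are the *ground points*. For any $V$, let $h_V(z,z')$ be the infimum of $\max V$ over paths from $z$ to $z'$. The relation $h_{\bar V}(z_i,z_l)\le h$ groups the ground points into *clusters*. As $h$ increases, the $k$ singletons merge until one cluster remains on each torus.

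The landscape is *non-resonant* if this takes $J=k-2$ mergers of two clusters, at distinct heights $0<h_1<\dots<h_J$. This holds whenever the remaining critical points have distinct values.

An MNE $m^*=\sum_iw_i^*\delta_{z_i}$ of the unregularized game, with all $w_i^*>0$, is *regular* if:

- **(R1)** Up to a constant on each torus, $Km^*$ is a non-resonant landscape whose ground points are exactly the $z_i$.
- **(R2)** If $\sigma=\sum_i\sigma_i\delta_{z_i}$ has mass zero on each torus and $\nabla K\sigma(z_i)=0$ for all $i$, then $\sigma=0$.

Condition (R2) says that changing one player's weights exerts a force on some atom of the other. Regularity is an open condition on $f$. It is also dense among games having an MNE with $k_X$ and $k_Y$ atoms such that $k_X\le nk_Y+1$ and $k_Y\le nk_X+1$ (Proposition B.1).

**Theorem 1 (Temperature-uniform basin).** *Let $m^*$ be a regular MNE. There exist $\delta,H,\beta_0>0$, depending only on $f$, such that for every $\beta\ge\beta_0$, every solution of (1) with $W_2(m_0,m^*)<\delta$ satisfies*

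$$
\|m_t-m^\beta\|\le\exp(-e^{-H\beta}t)\qquad\text{for }t\ge e^{H\beta}. \tag{3}
$$

*Moreover, $\sup_{t\ge0}W_2(m_t,m^*)\to0$ as $W_2(m_0,m^*)+\beta^{-1}\to0$.*

In particular $m^\beta\to m^*$, so the ball may equally be centered at $m^\beta$. A waiting time exponential in $\beta$ cannot be avoided, because incorrect weights are repaired only by crossing barriers.

The same mechanism gives a global result.

**Theorem 2 (Global convergence at all temperatures).** *For every non-resonant landscape $\bar V$ there is $\varepsilon>0$ with the following property. Let*

$$
f(x,y)=\bar V(x)-\bar V(y)+g(x,y),\qquad \|g\|_{C^2}\le\varepsilon .
$$

*Then for every $\beta>0$ there are $C,\lambda>0$ such that every solution of (1) satisfies $W_2(m_t,m^\beta)\le Ce^{-\lambda t}W_2(m_0,m^\beta)$.*

The restrictions of $\bar V$ to $\mathcal X$ and $\mathcal Y$ are separate functions. Since $\varepsilon$ does not depend on $\beta$, the interaction $\beta g$ can be arbitrarily strong relative to the noise. Taking $g$ constant near each pair of ground points embeds a small multiple of any matrix game.

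Some hypothesis on $\bar V$ is needed. The oscillating example of Mourrat and Pillaud-Vivien, periodized by Seo et al., can be rescaled to have $\bar V=0$ and $g$ arbitrarily small.

The algorithm itself is the system of $N$ particles on each torus,

$$
dX_t^a=-\nabla Km_t^N(X_t^a)\,dt+\sqrt{2/\beta}\,dB_t^a,\qquad m_t^N=\frac1N\sum_{a=1}^{2N}\delta_{X_t^a}, \tag{4}
$$

driven by independent Brownian motions.

**Theorem 3 (Particle stability, uniformly in the temperature).** *Let $m^*$ be a regular MNE. There exist $\delta_0,H>0$ with the following property. For every $\varepsilon>0$ there are $\delta,\theta,\beta_0>0$ such that, for all $\beta\ge\beta_0$, all $N\ge1$ and every deterministic initial configuration, each statement below holds with probability at least $1-e^{-\theta\beta N}$.*

*(i) If $W_2(m_0^N,m^*)\le\delta$, then $W_2(m_t^N,m^*)\le\varepsilon$ for all $t\le e^{\theta\beta N}$.*

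*(ii) If $W_2(m_0^N,m^*)\le\delta_0$, then $W_2(m_t^N,m^*)\le\varepsilon$ for all $t\in[e^{H\beta},e^{\theta\beta N}]$.*

Thus any $N>H/\theta$ gives a duality gap $O(\varepsilon)$ in the unregularized game, however low the temperature. The order $\beta N$ in the exponent is optimal. Indeed, by Girsanov's theorem, all particles move into a prescribed ball on each torus in one unit of time with probability at least $e^{-C\beta N}$.

Uniformity in $\beta$ also lets us remove the time horizon by cooling.

**Corollary 4 (Stability for all times).** *Let $m^*$ be regular and $\varepsilon>0$. There are $\delta,\theta,\beta_0,N_0>0$ such that the following holds for $N\ge N_0$ and $W_2(m_0^N,m^*)\le\delta$. Run (4) successively at $\beta_l=\beta_0+l$ for a time $e^{H\beta_l}$, $l=0,1,\dots$. Then $\sup_{t\ge0}W_2(m_t^N,m^*)\le\varepsilon$ with probability at least $1-4e^{-\theta\beta_0N}$.*

## 2 Related work

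**Stability at fixed temperature.** Seo et al. (2026) prove local stability in $W_2$, and particle stability up to times exponential in $N$. They leave open whether annealing can preserve local stability. Wang and Chizat (2026) independently prove local convergence from small $\chi^2$-neighborhoods. Moving the peaks of $m^\beta$ by a fixed distance, as Theorem 1 allows, produces a $\chi^2$-divergence exponentially large in $\beta$. An and Wang (2026) treat equilibria without a spectral gap. Chan-Ashing and Cormier (2026) prove particle confinement near general stable McKean–Vlasov equilibria. All these results concern a fixed noise level.

**Global convergence and modified dynamics.** The standard global guarantees for (1) cover high temperature, separable payoffs and convex–concave payoffs; see Cai et al. (2025) and the discussion in Wang and Chizat (2026). In the setting of Theorem 2 with several wells, the usual entropy estimate requires $\|g\|_{C^1}\le e^{-c\beta}$. General payoffs can be handled by imposing two timescales (Lu, 2023) or by averaging gradients (Kim et al., 2024). Wang and Chizat (2022) obtain local convergence to a sparse unregularized MNE by updating particle weights explicitly. In (4) all weights remain $1/N$.

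**Metastability.** Appendix A adapts the embedded chains of Freidlin and Wentzell (2012) and the stability levels of Manzo et al. (2004) to perturbed drifts. Small-noise problems whose coefficients depend on the solution or on time were studied by Herrmann, Imkeller and Peithmann (2008), Freidlin and Koralov (2010), and Aleksian and Villeneuve (2025). That widely separated rates can stabilize a linear system goes back to Fisher and Fuller (1958). Here the separation comes from the landscape, and (2) supplies the correct sign at each scale.

## 3 Mean-field stability: proof of Theorems 1 and 2

### 3.1 Heuristic explanation of the mechanism

Inside the wells the game is convex–concave, so the shape of $m_t$ in each well relaxes quickly. Only the masses of the wells remain to be determined. Mass crosses the $j$-th barrier on the timescale $e^{\beta h_j}$. On that scale the lower barriers have equilibrated and the higher ones are closed, so a single scalar evolves.

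By (2), moving mass into a cluster never makes that cluster more attractive, even after both players' faster variables have responded. The scalar therefore approaches its equilibrium value monotonically, and the argument repeats at the next barrier. A perturbation of small fixed size changes the crossing rates by exponential factors but preserves their order. This is why the basin does not shrink.

### 3.2 Wells and constrained equilibria

Fix a non-resonant landscape $\bar V$, and put $h_0=0$. Let $\mathcal C_j$ be the partition into clusters after $j$ mergers. Choose disjoint closed balls $O_i$ centered at the $z_i$, the *wells*, of a common radius less than $1/4$. We take them so small that $\nabla^2\bar V\ge2a>0$ on them, and $\bar V<h_1/2$ on them if $J\ge1$. Then choose $c_*>0$ such that

$$
\bar V>4c_*\ \text{ outside the wells},\qquad h_{j+1}-h_j\ge4c_*\quad(0\le j<J).
$$

If $V,V'$ are $a$-convex on a well containing $x,x'$, adding their above-tangent inequalities gives

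$$
-(x-x')\cdot(\nabla V(x)-\nabla V'(x'))\le-a|x-x'|^2-(V-V')(x)+(V-V')(x'). \tag{5}
$$

The last two terms will cancel on average by (2), as in the convex–concave estimate of Seo et al.

For a cluster $S$, let $O_S=\bigcup_{i\in S}O_i$ and $Z_S(V)=\int_{O_S}e^{-\beta V}$. For nonnegative masses $s=(s_S)_{S\in\mathcal C_j}$ of sum at most $2$, set

$$
\Gamma_j(V,s)=\sum_{S\in\mathcal C_j}\frac{s_S}{Z_S(V)}\mathbf 1_{O_S}e^{-\beta V}.
$$

Throughout this section $\|f\|_{C^2}\le R$ and $\beta\geq 2$, except in the proof of Theorem 2.

**Lemma 5 (Constrained equilibria).** *The equation $M=\Gamma_j(KM,s)$ has a unique solution $M_j(s)$. For every finite measure $m$,*

$$
\|m-M_j(s)\|\le(1+2R\beta)\,\|m-\Gamma_j(Km,s)\|. \tag{6}
$$

*In particular $M_j$ is $C\beta$-Lipschitz. The same holds with the two tori in place of the sets $O_S$, in which case $M(1,1)=m^\beta$.*

**Proof.** Schauder's theorem gives a solution $M$. Put $\tilde m=\Gamma_j(Km,s)$. On each $O_S$ of positive mass, $\log(M/\tilde m)+\beta K(M-m)$ is constant, and $M$ and $\tilde m$ have equal mass. Pinsker's inequality and (2) give

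$$
\tfrac12\|M-\tilde m\|^2\le\int\log\frac M{\tilde m}\,d(M-\tilde m)=-\beta\langle K(\tilde m-m),M-\tilde m\rangle\le R\beta\|\tilde m-m\|\,\|M-\tilde m\|.
$$

This proves (6) and uniqueness. Taking $m=M_j(s')$ gives the Lipschitz bound. ∎

Let $A,A'\in\mathcal C_{j-1}$ be the clusters that merge at height $h_j$. Masses $s$ on $\mathcal C_{j-1}$ induce masses $\bar s$ on $\mathcal C_j$. Define the residual $q(s)=s_A-M_j(\bar s)(O_A)$.

**Lemma 6 (Monotone exchange).** *We have $\|M_{j-1}(s)-M_j(\bar s)\|\le C\beta|q(s)|$. Moreover, with $Z_A,Z_{A'}$ evaluated at $KM_{j-1}(s)$,*

$$
\frac{s_A}{Z_A}-\frac{s_{A'}}{Z_{A'}}=\Big(\frac1{Z_A}+\frac1{Z_{A'}}\Big)\alpha\,q(s)\qquad\text{for some }\alpha\in[1,C\beta^2]. \tag{7}
$$

**Proof.** Fix $\bar s$ and vary $s_A$. If $s^\circ$ denotes the $\mathcal C_{j-1}$-masses of $M_j(\bar s)$, uniqueness gives $M_j(\bar s)=M_{j-1}(s^\circ)$. The first claim follows.

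Let $V=KM_{j-1}(s)$ and $V'=KM_{j-1}(s')$. Jensen's inequality on each $O_S$ yields

$$
\sum_Ss_S\log\frac{Z_S(V')}{Z_S(V)}\ge-\beta\langle V'-V,M_{j-1}(s)\rangle .
$$

Add the inequality with $s$ and $s'$ exchanged. The right-hand sides cancel by (2), which shows that $Z_A/Z_{A'}$ is nonincreasing in $s_A$. Hence the function

$$
s_A\longmapsto s_A-(s_A+s_{A'})\frac{Z_A}{Z_A+Z_{A'}}
$$

has difference quotients at least $1$. They are at most $C\beta^2$ by Lemma 5, and the function vanishes at $s_A^\circ$. Multiplying it by $1/Z_A+1/Z_{A'}$ gives (7). ∎

### 3.3 From confinement to convergence

**Proposition 7.** *There exist $\varepsilon_0,H,\beta_0>0$, depending on $\bar V$ and $R$, such that (3) holds for every $\beta\ge\beta_0$ and every solution of (1) satisfying*

$$
\|\nabla Km_t-\nabla\bar V\|_{C^1}\le\varepsilon_0\qquad\text{for all }t\ge0. \tag{8}
$$

**Proof.** A time is *late* if it exceeds $e^{C\beta}$ for a suitable $C$. A quantity is *negligible* if it is $O(e^{-c\beta})$, with $c>0$ independent of $\varepsilon_0$. We write $u\lesssim v$, or $u=O_*(v)$, if for every $\kappa>0$ we have $|u|\le e^{\kappa\beta}v$ once $\varepsilon_0$ is small and $\beta$ is large. Potentials are shifted by a constant on each torus so as to be close to $\bar V$.

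Put $V_t=Km_t$ and $s^j(t)=(m_t(O_S))_{S\in\mathcal C_j}$. We show by induction that, for some $c_j\in(0,c_*]$ independent of $\varepsilon_0$,

$$
\|m_t-M_j(s^j(t))\|\le e^{-c_j\beta}\qquad\text{at all late times}. \tag{H$_j$}
$$

*Step 1. Relaxation inside the wells.* On each torus, $m_t$ is the law of a diffusion with drift $-\nabla V_t$. For late $t$, Lemma A.2 shows that this diffusion stays in one well during $[t,t+4\beta]$, except with negligible probability. In particular the masses of the wells vary negligibly on that interval.

Fix $\sigma\in[0,2\beta]$. Couple $X_0\sim m_t$ and $X_0'\sim m_{t+\sigma}$ so that they lie in the same well except with negligible probability. Drive them by the same noise, with drifts $-\nabla V_{t+v}$ and $-\nabla V_{t+\sigma+v}$ at time $v$. Let $D(v)$ be the sum over both players of $\mathbb E|X_v-X_v'|^2$. By (5) and (2),

$$
D'\le-2aD+Ce^{-c\beta}\qquad\text{on }[0,\beta],
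$$

so $D(\beta)$ is negligible. Consequently $\sup_{\sigma\le2\beta}\|\nabla V_{t+\sigma}-\nabla V_t\|_\infty$ is negligible for late $t$.

Now freeze $V=V_t$. Let $X'$ have drift $-\nabla V$ and start from $\Gamma_0(V,s^0(t))$, renormalized on each torus. This law gives negligible mass outside any fixed neighborhood of the ground points if $\varepsilon_0$ is small, so Lemma A.2 applies to $X'$ as well. By convexity, synchronous coupling again makes $\mathbb E|X_\beta-X'_\beta|^2$ negligible.

Over one further unit of time, remove the difference $X_\beta-X_\beta'$ by a linear shift. Girsanov's theorem bounds the relative entropy between the laws of $X_{\beta+1}$ and $X'_{\beta+1}$ by $C\beta$ times a negligible quantity.

The frozen diffusion started from $\mathbf 1_{O_i}e^{-\beta V}/Z_{\{i\}}$ keeps a density at most $e^{-\beta V}/Z_{\{i\}}$, and it loses negligible mass from $O_i$. Its law therefore changes negligibly in total variation. Thus $m_{t+\beta+1}$ is negligibly close to $\Gamma_0(V_t,s^0(t))$, and hence to $\Gamma_0(V_{t+\beta+1},s^0(t+\beta+1))$. Lemma 5 gives (H$_0$).

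*Step 2. The frozen exchange rate.* Assume (H$_{j-1}$), and set

$$
\rho=e^{-c_{j-1}\beta/2},\qquad T=\rho\,e^{\beta h_j}.
$$

Move the time origin to an arbitrary late time. Write $s(t)=s^{j-1}(t)$, $s=s(0)$, $V=KM_{j-1}(s)$ and $\pi=e^{-\beta V}dx$. Then $1\lesssim Z_S\le\pi(\mathcal Z)\lesssim1$, and the complement of the wells has $\pi$-measure $O_*(\rho^8)$.

Let $P_t$ be the semigroup of $L=\beta^{-1}\Delta-\nabla V\cdot\nabla$, and put

$$
\mathcal E(\chi)=\beta^{-1}\int|\nabla\chi|^2d\pi,\qquad Q_t(\chi,\chi')=\int\chi\,(1-P_t)\chi'\,d\pi .
$$

The form $Q_t$ is symmetric and nonnegative. By the spectral theorem,

$$
\max\big\{\|\chi-P_t\chi\|_{L^2(\pi)}^2,\ t\mathcal E(P_t\chi)\big\}\le Q_t(\chi,\chi)\le t\mathcal E(\chi). \tag{9}
$$

Fix a smooth $\psi:\mathbb R\to[0,1]$ equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. Let $\chi_A=\psi(\beta(h_j-\bar V))$ on the component of $\{\bar V<h_j\}$ containing $A$, and $\chi_A=0$ elsewhere. For $S\in\mathcal C_j$, define $\chi_S$ in the same way with $h_j+4c_*$ in place of $h_j$. Each cutoff equals $1$ on the wells of its cluster and $0$ on the other wells. Moreover,

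$$
T\mathcal E(\chi_A)\lesssim\rho,\qquad T\mathcal E(\chi_S)\lesssim\rho^9. \tag{10}
$$

We also need the lower bound

$$
Q_T(\chi_A,\chi_A)\gtrsim\rho. \tag{11}
$$

By (9) and (10), the Lebesgue average of $P_T\chi_A$ tends to $1$ on a small fixed ball around a point of $A$. It tends to $0$ on such a ball around a point of $A'$. For any $\kappa>0$, these balls lie in a connected smooth domain contained in $\{\bar V<h_j+\kappa\}$. The unweighted Poincaré inequality on that domain gives $\mathcal E(P_T\chi_A)\gtrsim e^{-\beta h_j}$. Now (9) gives (11).

*Step 3. Crossing one barrier.* Let $\tilde m_t$ solve the linear Fokker–Planck equation with drift $-\nabla V_t$ and $\tilde m_0=M_{j-1}(s)$. Linear evolution contracts total variation, so $\|\tilde m_t-m_t\|\le\rho^2$.

Put $\eta_t=\sup_{v\le t}\|\nabla V_v-\nabla V\|_\infty$, and consider times $t\le T$ with $\eta_t\le\rho^{1/2}$. We have $\tilde m_0/\pi\lesssim1$ and $\|LP_v\chi\|_{L^2(\pi)}^2\le\mathcal E(\chi)/v$. Lemma A.4 therefore gives, for each of our cutoffs,

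$$
|\langle\chi,\tilde m_t\rangle-\langle P_t\chi,\tilde m_0\rangle|\lesssim\eta_t\int_0^T\big(\mathcal E(\chi)/v\big)^{1/2}dv\lesssim\eta_t\rho^{1/2}.
$$

On the wells, $\tilde m_0/\pi$ equals $(s_A/Z_A-s_{A'}/Z_{A'})\chi_A$ plus a combination of the $\chi_S$, $S\in\mathcal C_j$, with coefficients $O_*(1)$. By (9) and (10), every $Q_t$-pairing of our cutoffs that involves some $\chi_S$ is $O_*(\rho^5)$. Hence

$$
\begin{aligned}
s_A(t)-s_A&=-Q_t(\chi_A,\chi_A)\Big(\frac{s_A}{Z_A}-\frac{s_{A'}}{Z_{A'}}\Big)+O_*(\rho^2+\eta_t\rho^{1/2}),\\
|\bar s(t)-\bar s|&\lesssim\rho^2+\eta_t\rho^{1/2}.
\end{aligned} \tag{12}
$$

In particular $|s(t)-s|\lesssim\rho$. By (H$_{j-1}$) and Lemma 5, this improves the bound on $\eta_t$ to $\eta_t\lesssim\rho$. By continuity, (12) holds on all of $[0,T]$, with errors $O_*(\rho^{3/2})$.

Combining (7) with (9)–(12) and the Lipschitz bound on $M_j$, we obtain

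$$
q(s(T))=(1-\omega)\,q(s(0))+O_*(\rho^{3/2}),\qquad\rho\lesssim\omega\lesssim\rho .
$$

The starting time was arbitrary. Iterating over $\lceil\rho^{-2}\rceil$ windows gives $|q(s(t))|\lesssim\rho^{1/2}$ at all late times. By Lemma 6, (H$_j$) holds with $c_j=c_{j-1}/5$.

*Step 4. Exact convergence.* Put $V=KM_J(1,1)$, and let $\pi\propto e^{-\beta V}$ have mass one on each torus. By (H$_J$), the supremum $\eta$ of $\|\nabla V_t-\nabla V\|_\infty$ over late times is negligible.

Let $e(t)=\|m_t/\pi-1\|_\infty$. The Gaussian upper bound gives $e(t)\le e^{C\beta}$ for $t\ge1$. By Holley–Stroock, the spectral gaps of all Gibbs measures considered here are at least $\lambda=e^{-C\beta}$. Thus for some $T=e^{C'\beta}$, $P_T$ contracts the sup norm of mean-zero functions by a factor $1/4$. Lemma A.4 gives

$$
e(t+T)\le\tfrac12e(t)+C\beta^{n+2}\eta,
$$

so $e(t)$ is negligible at late times.

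Let $\hat m_t\propto e^{-\beta V_t}$ have mass one on each torus, and let $u=m/\hat m$. Then $\|u-1\|_\infty$ is also negligible at late times. Equation (1) reads $\dot m=\beta^{-1}\nabla\cdot(\hat m\nabla u)$. Set

$$
\mathcal D=\beta^{-1}\int|\nabla u|^2\hat m=-\int(u-1)\dot m,\qquad\Sigma^2=\int\dot m^2/\hat m,
$$

so that $\mathcal D\le\sqrt2\|u-1\|_\infty\Sigma$.

Let $v$ be $K\dot m$ minus its $\hat m$-mean on each torus. Then $\partial_t\log\hat m=-\beta v$ and $\|v\|_\infty\le C\Sigma$. By (2), $\int v\,\dot m=0$. Therefore

$$
\dot{\mathcal D}=-2\Sigma^2-2\beta\int v(u-1)\dot m-\int v|\nabla u|^2\hat m\le-(2-C\beta\|u-1\|_\infty)\Sigma^2\le-\Sigma^2 .
$$

Since $\Sigma\ge\mathcal D$, we have $\mathcal D\le1$ after one more unit of time. Since $\Sigma^2\ge\lambda\mathcal D$, it then decays at rate $\lambda$. Finally $\|m-\hat m\|^2\le2\mathcal D/\lambda$, and (6) gives $\|m-m^\beta\|\le C\beta\|m-\hat m\|$. This proves (3) for $H$ large enough. ∎

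**Proof of Theorem 1.** We use Theorem 3(i), whose proof does not rely on Proposition 7. Given $\varepsilon>0$, take the corresponding $\delta$ and $\beta_0$. Fix $\beta\ge\beta_0$ and $m_0$ with $W_2(m_0,m^*)<\delta$, and choose empirical measures $m_0^N\to m_0$. By propagation of chaos, $m_t^N\to m_t$ in probability for each fixed $t$. Hence $W_2(m_t,m^*)\le\varepsilon$ for all $t$, which is the last assertion. For $\varepsilon$ small this implies (8), and Proposition 7 gives (3). ∎

**Proof of Theorem 2.** For small $\varepsilon$, every solution satisfies (8), so (3) holds for $\beta\ge\beta_0$.

For $\beta\le\beta_0$, the measures $m^\beta$ satisfy a uniform log-Sobolev inequality. With $I$ the relative Fisher information,

$$
\frac d{dt}\mathrm{KL}(m_t|m^\beta)\le-\frac1{2\beta}I(m_t|m^\beta)+C\beta\varepsilon^2\|m_t-m^\beta\|^2 .
$$

If $\varepsilon\beta_0$ is small, Pinsker's inequality gives exponential decay. The entropy at time $1$ is bounded uniformly in $m_0$.

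Thus, for each $\beta$, convergence is exponential and uniform in $m_0$. This proves the stated inequality outside any fixed $W_2$-ball around $m^\beta$. Inside a small ball, the inequality is Theorem 1 of Seo et al. (2026). ∎

## 4 Particle stability: proof of Theorem 3

Let $\bar V$ be the landscape given by (R1), with wells and clusters as in Section 3.2. When $N$ is fixed and $\beta\to\infty$, a single jump changes the potential by much more than the temperature. We therefore follow the particles directly. Condition (R2) provides a strict monotonicity that survives at zero temperature.

Weight vectors $w$ always have sum one on each torus, and we write $w(S)=\sum_{i\in S}w_i$.

**Lemma 8 (The reduced game).** *For $w$ near $w^*$ there are unique points $p_i(w)$ near $z_i$, smooth in $w$, such that $\mathsf m(w)=\sum_iw_i\delta_{p_i(w)}$ satisfies $\nabla K\mathsf m(w)(p_i(w))=0$. The values $\phi_i(w)=K\mathsf m(w)(p_i(w))$ satisfy*

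$$
(\phi(w)-\phi(w'))\cdot(w-w')\ge c|w-w'|^2. \tag{13}
$$

*There is a unique $\Pi_jw$ near $w^*$ with the same $\mathcal C_j$-masses as $w$ and with $\phi(\Pi_jw)$ constant on each cluster of $\mathcal C_j$. It is a smooth function of these masses, and $\Pi_0w=w$, $\Pi_Jw=w^*$.*

**Proof.** Multiply the $i$-th equation for $p$ by $w_i$. At equilibrium, the Jacobian in $p$ is the sum of $\operatorname{diag}(w_i^*\nabla^2\bar V(z_i))$ and an antisymmetric matrix. It is therefore invertible, and the implicit function theorem gives $p(w)$. Condition (R2) says that $Dp(w^*)$ is injective.

Write $V=K\mathsf m(w)$, and use primes for the quantities attached to $w'$. By (2), the left side of (13) equals

$$
\sum_iw_i\big[V'(p_i)-V'(p_i')\big]+\sum_iw_i'\big[V(p_i')-V(p_i)\big].
$$

By convexity in the wells, this is at least $c|p-p'|^2\ge c'|w-w'|^2$. Finally, (13) makes $D\phi(w^*)$ positive definite on the vectors with zero $\mathcal C_j$-masses. A second application of the implicit function theorem gives $\Pi_j$. ∎

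**Stopping the system.** Choose a Lipschitz partition of unity $(\psi_i)$, with $\psi_i=1$ on $O_i$ and $\psi_i$ supported on the torus of $z_i$. Let $w_t=(\langle\psi_i,m_t^N\rangle)_i$ and

$$
\tau=\inf\{t:W_2(m_t^N,m^*)\ge\varrho\}.
$$

Let $r_*,\eta_*,H_*$ be the constants of Lemma A.2. Fix $\varrho$ so small that the following hold before $\tau$:

- Lemma 8 applies to $w_t$ and to every $\Pi_jw_t$, and $|p_i(w_t)-z_i|\le r_*/2$.
- $\|\nabla Km_t^N-\nabla\bar V\|_\infty\le\eta_*$, and both $Km_t^N$ and $K\mathsf m(w_t)$ are $a$-convex on the wells.
- Up to constants, $K\mathsf m(w_t)$ lies within $c_*/10$ of $\bar V$ and belongs to a fixed $C^2$-compact family of Morse functions.

We treat two cases together. In case (i), $t_0=0$ and $W_2(m_0^N,m^*)\le\delta$. In case (ii), $t_0=\lceil2e^{H_*\beta}\rceil$. Put

$$
I=[t_0,e^{\theta\beta N}]\cap[0,\tau).
$$

A property holds *with overwhelming probability* if it holds throughout $I$ with probability at least $1-e^{-\theta\beta N}$, for all $N$, once $\theta$ and $\delta$ are small and $\beta$ is large. This notion is stable under finite intersections. Set $T_j=e^{\beta(h_j+2c_*)}$.

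**Proposition 9 (Motion of the weights).** *For every $\gamma>0$ there is $\xi>0$ such that, for every $\zeta>0$, the following hold with overwhelming probability.*

*(a) $W_2(m_t^N,\mathsf m(w_t))\le\zeta$.*

*(b) If $S\in\mathcal C_j$ and $|t'-t|\le T_j$, then $|w_{t'}(S)-w_t(S)|\le\zeta$.*

*(c) Let $A,A'$ be the clusters merging at $h_j$, in either order. Suppose that $\min_A\phi(w_t)\ge\max_{A'}\phi(w_t)+\gamma$, and that $|w_v-w_t|\le\xi$ for $v\in[t,t']$. Then $t'-t\le e^{-c_*\beta}T_j$ and $w_{t'}(A)\le w_t(A)+\zeta$.*

**Proof.** Fix $\zeta'>0$, to be taken sufficiently small. Say that *most* particles have a property if all but $O(\zeta'N)$ do.

Suppose a path property fails with probability $O(e^{-c\beta})$ for every perturbed diffusion in the sense of Appendix A. By Lemma A.3, it fails for more than $\zeta'N$ particles with probability at most $e^{-c\zeta'\beta N/2}$. We may then take a union bound over the integer times up to $e^{\theta\beta N}$. Whenever a drift bound holds only until a stopping time, we continue the particles afterwards with the unperturbed drift.

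(a) Choose $L$ with $e^{-2aL}\le\zeta'$. Let $t$ be an integer, with $t\ge e^{H_*\beta}$ in case (ii). By Lemma A.2, most particles stay in a single well during $[t,t+L+1]$. In case (i), we first discard the $O(N\delta^2)$ particles that start farther than $r_*$ from the atoms. By independence, most particles also have noise increments $\sqrt{2/\beta}\,|B_v^a-B_t^a|\le\zeta'$ on this interval.

Let $i(a)$ be the well of such a particle. Summing over these particles, put

$$
D(v)=\frac1N\sum_a\big|X_v^a-\sqrt{2/\beta}\,(B_v^a-B_t^a)-p_{i(a)}(w_t)\big|^2 .
$$

The empirical measure of the points $p_{i(a)}(w_t)$ differs from $\mathsf m(w_t)$ by $O(\zeta')$ in total variation. Apply (5) with $V=Km_v^N$ and $V'=K\mathsf m(w_t)$, and then (2). This gives $D'\le-2aD+C\zeta'$ before $\tau$.

Hence $D\le C\zeta'$ on $[t+L,t+L+1]$. In case (i) this also holds on $[0,L]$, since $D(0)\le C\delta^2$. We also have $|w_v-w_t|\le C\zeta'$ on $[t,t+L+1]$, and (a) follows. This last bound allows us to take $t$ to be an integer in (b) and (c), after adjusting $\gamma$ and $\xi$ by a factor of two.

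(b) By (a) with a small enough tolerance, most particles lie within $r_*$ of a ground point at each time of $I$. Apply Lemma A.1(a) to $\bar V$, conditionally on the configuration at time $t$. Most particles stay in $\{\bar V<h_j+3c_*\}$ for a time $2T_j$. Such a particle cannot change its $\mathcal C_j$-cluster.

(c) Condition on the configuration at time $t$, and put $V=K\mathsf m(w_t)$ and $p_i=p_i(w_t)$. Take $r,\eta$ from Lemma A.1 with $\kappa=\min(\gamma,c_*)/20$, and write $G_S=\bigcup_{i\in S}G_{p_i}$.

Choose $\xi<\min_iw_i^*/4$ small in terms of $r$ and $\eta$. By (a), as long as $|w_v-w_t|\le\xi$, the drift is within $\eta$ of $-\nabla V$ and most particles lie in $\bigcup_iG_{p_i}$.

The height $h=h_V(p_i,p_l)$ is the same for all $i\in A$ and $l\in A'$, because the barriers inside $A$ and $A'$ are lower. Put

$$
\ell=h-\min_{i\in A}V(p_i),\qquad T=e^{\beta(\ell+3\kappa)}.
$$

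Then $|\ell-h_j|\le c_*/5$, so $T+1\le e^{-c_*\beta}T_j$. The next two statements fail with probability $O(e^{-\kappa\beta})$, by Lemma A.1.

First, a particle starting in $G_{A'}$ stays below $\max_{A'}V(p_l)+\ell+6\kappa<h-\kappa$ for a time $T$. So it visits no $G_{p_i}$ with $i\notin A'$.

Second, a particle starting in $G_A$ reaches $G_{A'}$ within time $T$. Indeed, it visits some $G_z$ with $d_V(z)>\ell$, along a path joining $z$ to $A$ below $h_j+c_*$. If $z$ were outside the wells, then $V(z)>3c_*$, giving $d_V(z)\le h_j-2c_*<\ell$. So $z=p_i$ with $i\in A\cup A'$. The points of $A'$ are strictly lower than those of $A$, so $d_V(p_i)\le\ell$ for $i\in A$. Thus $i\in A'$.

The first statement gives $w_v(A')\ge w_t(A')-C\zeta'$ for $t\le v\le\min(t',t+T)$. If $t'\ge t+T$, the two statements together give

$$
w_{t+T}(A')\ge w_t(A')+w_t(A)-C\zeta',
$$

contradicting the choice of $\xi$. Hence $t'<t+T$. The bound on $w_{t'}(A)$ now follows from (b) applied to $A\cup A'$. ∎

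**Proof of Theorem 3.** Put $t_j=0$ in case (i), and $t_j=t_0+T_1+\dots+T_j$ in case (ii). We claim that, for every $\varepsilon>0$, with overwhelming probability

$$
|w_t-\Pi_jw_t|\le\varepsilon\qquad\text{for all }t\in I\text{ with }t\ge t_j. \tag{14}
$$

This is trivial for $j=0$. Assume it for $j-1$, with a tolerance $\varepsilon'$ to be chosen last. Let $A,A'$ merge at $h_j$, and put $q_t=w_t(A)-(\Pi_jw_t)(A)$.

The $\mathcal C_{j-1}$-masses of $\Pi_{j-1}w_t$ and $\Pi_jw_t$ differ by $q_t$ on $A$, by $-q_t$ on $A'$, and nowhere else. Their distance is therefore comparable to $|q_t|$. Applying (13) to these two vectors gives

$$
q_t\big(\phi_i(\Pi_{j-1}w_t)-\phi_l(\Pi_{j-1}w_t)\big)\ge cq_t^2\qquad(i\in A,\ l\in A').
$$

Suppose $t\ge t_{j-1}$ and $q_t\ge\varepsilon$. For small $\varepsilon'$, Proposition 9(c) applies with $\gamma=c\varepsilon/2$. Decrease the corresponding $\xi$ so that a change of $\xi$ in $w$ changes $q$ by at most $\varepsilon/2$.

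Let $t'$ be the first time after $t$ with $|w_{t'}-w_t|=\xi$. Unless $I$ ends first, $t'-t\le e^{-c_*\beta}T_j$. The induction hypothesis and Proposition 9(b) give

$$
\xi\le2\varepsilon'+C\zeta+C|w_{t'}(A)-w_t(A)| .
$$

Take $\varepsilon'$ and $\zeta$ much smaller than $\xi$. Since $w_{t'}(A)\le w_t(A)+\zeta$, the mass of $A$ must have decreased, and $q_{t'}\le q_t-\xi/C$. The case $q_t\le-\varepsilon$ is symmetric.

After at most $C/\xi$ such steps, which take less time than $T_j$, we have $|q|<\varepsilon$. In case (i) this already holds at time $0$. Afterwards $|q|$ cannot reach $2\varepsilon$, since a step started at the last preceding time with $|q|=\varepsilon$ would bring it below $\varepsilon$ first. Hence $|w_t-\Pi_jw_t|\le\varepsilon'+C\varepsilon$ for $t\ge t_j$. As $\varepsilon$ is arbitrary, (14) follows.

For $j=J$, (14) and Proposition 9(a) give $W_2(m_t^N,m^*)\le C\varepsilon$ for $t\in I$ with $t\ge t_J$. In case (i), take $C\varepsilon<\varrho$. Continuity then forces $\tau>e^{\theta\beta N}$, which proves (i).

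Let $\delta_0$ be the radius that (i) provides for the accuracy $\varrho/2$. For such initial data, $\tau>e^{\theta\beta N}$ with the required probability. Case (ii) then proves (ii), because $t_J\le e^{H\beta}$ with $H$ independent of $\varepsilon$. ∎

**Proof of Corollary 4.** Take $\delta\le\delta_0$ as in Theorem 3(i), and apply Theorem 3(ii) with accuracy $\delta$. Let $\theta$ be the smaller of the two exponents, and take $N_0\ge\max(H,1)/\theta$. A stage that starts within $\delta$ of $m^*$ stays within $\varepsilon$ and ends within $\delta$, except with probability $2e^{-\theta\beta_lN}$. Sum over $l$. ∎

## 5 Conclusion

Near a regular equilibrium, neither the basin of MFL-DA nor the required number of particles deteriorates as the temperature vanishes. Small interactions between non-resonant landscapes give global convergence at every temperature. In both cases, distinct barrier heights reduce the dynamics to a sequence of monotone scalar problems.

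**Limitations.** The constants depend on the landscape and the dimension, and they are not explicit. We do not know whether distinct barrier heights are necessary. Theorems 1 and 3 do not cover equilibria with infinite support, or those whose support sizes are too unbalanced for (R2) to hold.

## Appendix A. Preliminaries on perturbed diffusions

An *$\eta$-perturbed diffusion* for $V$ is a process on $\mathbb T^n$ satisfying

$$
dX_t=(-\nabla V(X_t)+b_t)\,dt+\sqrt{2/\beta}\,dB_t,
$$

where $b$ is progressively measurable and $|b|\le\eta\le1$. The estimates below are uniform in $b$, so they also apply conditionally after stopping times. We use $\pi,L,P_t,\mathcal E,Q_t$ as in Section 3.3.

### A.1 Climbing and descending

The *depth* of a critical point $z$ is

$$
d_V(z)=\inf\{h_V(z,z')-V(z):V(z')<V(z)\}.
$$

It is infinite at global minima.

**Lemma A.1.** *Let $\mathcal V$ be a $C^2$-compact family of Morse functions, and let $\kappa>0$. There are $r,\eta,\beta_0>0$, with $r$ arbitrarily small, such that each $V\in\mathcal V$ oscillates by less than $\kappa$ on the balls $G_z=B(z,r)$ and the following holds. For $\beta\ge\beta_0$, $\ell\ge0$ and every $\eta$-perturbed diffusion, each statement below has probability at least $1-e^{-\kappa\beta}$.*

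*(a) If $X_0\in G_z$ for a critical point $z$, then $V(X_t)<V(z)+\ell+3\kappa$ for all $t\le e^{\beta\ell}$.*

*(b) From any starting point, $X$ visits $G_z$ for some critical point with $d_V(z)>\ell$ before time $e^{\beta(\ell+3\kappa)}$.*

**Proof.** We may assume $\ell\le\operatorname{osc}V$. Let $k_0$ bound the number of critical points, and put $\Theta=e^{\kappa\beta/(20k_0)}$.

*Step 1. An almost reversible chain.* Fix $M_0>\sup_{\mathcal V}\operatorname{osc}V+2\kappa$. Choose a time step $\sigma\le1$ so small that $V(X)$ varies by more than $\kappa$ within one step with probability at most $e^{-M_0\beta}$. By Girsanov's theorem there is $M\ge M_0$ such that, from any point, $X_\sigma$ lies in any given ball with probability at least $e^{-M\beta}$, once $\beta$ is large in terms of the radius.

An *excursion* runs between two successive grid times at which $X$ lies in one of the balls $G_y$ around the critical points. Every gradient trajectory converges to a critical point. By compactness, it comes within $r/2$ of one after a bounded number of steps. For small $\eta$, the diffusion follows it with probability $1-e^{-c\beta}$. Thus the time to the next visit has bounded expectation, and it exceeds some number $n_1=n_1(r)$ of steps with probability at most $e^{-3M\beta}$.

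Let $X$ start at $x\in G_y$, and let $x'\in G_y$. The process $X_t+(x'-x)(1-t/\sigma)_+$ starts at $x'$ and agrees with $X$ from time $\sigma$ on. Over $n_1$ steps, its drift perturbation has squared $L^2$-norm at most $\omega=C_\sigma r^2+2\eta^2n_1$. Let $E$ be an event determined by $X_\sigma,\dots,X_{n_1\sigma}$, and let $\mathbb P^0$ denote the unperturbed law. Girsanov's theorem and Hölder's inequality give

$$
\mathbb P_x(E)\le e^{\beta\omega/\vartheta}\,\mathbb P^0_{x'}(E)^{1-\vartheta}\qquad(0<\vartheta<1),
$$

and the same with the two laws exchanged. Choosing $\vartheta$, then $r$, then $\eta$ small, we obtain

$$
\mathbb P_x(E)\le\Theta^{1/2}\,\mathbb P^0_{x'}(E)+e^{-3M\beta},\quad\text{and conversely}. \tag{15}
$$

Let $c_{yy'}$ be the $\pi$-integral over $G_y$ of the probability that an unperturbed excursion ends in $G_{y'}$. Reversibility gives $c_{yy'}=c_{y'y}>0$. By (15) and the choice of $M$, a perturbed excursion from any point of $G_y$ ends in $G_{y'}$ with probability within a factor $\Theta$ of $c_{yy'}/\pi(G_y)$.

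Count the excursions that start before a bounded stopping time. Let $n_y$ be the expected number starting in $G_y$, and $n_{yy'}$ the expected number of these ending in $G_{y'}$. With $u_y=n_y/\pi(G_y)$,

$$
\Theta^{-1}u_yc_{yy'}\le n_{yy'}\le\Theta\,u_yc_{yy'}. \tag{16}
$$

*Step 2. Proof of (a).* Count up to time $e^{\beta\ell}$. If a nonempty set $S$ of critical points does not contain $z$, the chain leaves $S$ no more often than it enters. By (16), some $y\in S$ and $y'\notin S$ satisfy $u_y\le\Theta^2u_{y'}$. Starting from $S^c=\{z\}$ and adding one point at a time gives

$$
\max_yu_y\le\Theta^{2k_0}u_z\le\Theta^{2k_0+1}e^{\beta(V(z)+\ell)}.
$$

Put $h=V(z)+\ell+2\kappa$. By (15) and the invariance of $\pi$, an excursion from $G_y$ has $V\ge h$ at a later grid time with probability at most

$$
\Theta n_1e^{-\beta h}/\pi(G_y)+2e^{-3M\beta}.
$$

Multiplying by $n_y$ and summing gives $O(\Theta^{2k_0+2}e^{-2\kappa\beta})$. The choice of $\sigma$ controls the times between grid points, with failure probability $O(e^{-2\kappa\beta})$. This proves (a).

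*Step 3. Proof of (b).* Let $D=\{z:d_V(z)>\ell\}$, and fix a critical point $y\notin D$. By passing repeatedly to strictly lower critical points, we join $y$ to $D$ by a path below $V(y)+\ell+\kappa/8$. We claim that every $S$ containing $y$ and disjoint from $D$ satisfies

$$
c(S):=\sum_{y'\in S,\ y''\notin S}c_{y'y''}\ge e^{-\beta(V(y)+\ell+\kappa/2)}. \tag{17}
$$

Let $g(x)$ be the unperturbed probability that the first ball visited at a grid time, including time $0$, belongs to $S$. Then $c(S)=Q_\sigma(g,g)$. Cover the $r$-neighborhood of the path by small grid cubes. For $r$ small, they form a connected domain $\Omega\subset\{V<V(y)+\ell+\kappa/4\}$, taken from a fixed finite collection. The function $g$ equals $1$ on the ball at one end and $0$ on the ball at the other. The Poincaré inequality on $\Omega$ and (9) give

$$
1\le C\int_\Omega\big(|g-P_\sigma g|^2+|\nabla P_\sigma g|^2\big)dx\le C\beta\,e^{\beta(V(y)+\ell+\kappa/4)}c(S),
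$$

which proves (17).

Now count excursions until the chain first visits $D$, truncated at an arbitrary finite time. Then $u=0$ on $D$, and the chain leaves any set at most once more than it enters. Suppose $u_y>0$. By the pigeonhole principle there is $v\in[\Theta^{-3k_0}u_y,u_y]$ such that $u$ takes no value in $[\Theta^{-3}v,v)$. For $S=\{u\ge v\}$, (16) gives

$$
1\ge v\,c(S)(\Theta^{-1}-\Theta^{-2}).
$$

Together with (17) and $\pi(G_y)\le e^{-\beta(V(y)-\kappa/4)}$, this yields $n_y\le e^{\beta(\ell+\kappa)}$. The expected hitting time is therefore at most $Ce^{\beta(\ell+\kappa)}$, and Markov's inequality proves (b). ∎

### A.2 Localization in the wells

**Lemma A.2.** *Let $\bar V$, $O_i$ and $c_*$ be as in Section 3.2. Let $r_*,\eta_*$ be given by Lemma A.1 for $\bar V$ and $\kappa=c_*/10$. There is $H_*$ such that the following holds for large $\beta$ and every $\eta_*$-perturbed diffusion. Suppose that $t\ge e^{H_*\beta}$, or that $t\ge0$ and $X_0$ is within $r_*$ of a ground point. Then $X$ stays in a single well during $[t,t+e^{c_*\beta}]$ with probability at least $1-Ce^{-\kappa\beta}$.*

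**Proof.** Let $E_h$ be the event that $X$ visits some $G_{z_i}$ during $[t-e^{\beta h},t]\cap[0,\infty)$. Let $H_*>\max\bar V+c_*$ be a multiple of $\kappa$. By Lemma A.1(b), or by the assumption on $X_0$, the event $E_{H_*}$ fails with probability at most $e^{-\kappa\beta}$.

We show that $\mathbb P(E_h\setminus E_{h-\kappa})\le2e^{-\kappa\beta}$ for $h\ge c_*+\kappa$. Apply part (a) from the first visit counted by $E_h$. The process then stays below $h+3\kappa$ until time $t$. Apply part (b) from time $t-e^{\beta(h-\kappa)}$. The process visits some $G_z$ with $d_{\bar V}(z)>h-4\kappa$ by time $t$.

This $z$ is joined to a ground point below $h+4\kappa$. If it were not itself a ground point, then $\bar V(z)>40\kappa$, giving $d_{\bar V}(z)<h-36\kappa$. Hence $E_{h-\kappa}$ occurs.

Descending in $h$, we find that $E_{c_*}$ fails with probability $O(e^{-\kappa\beta})$. A last use of part (a), with $\ell=c_*+\kappa$, keeps $X$ in $\{\bar V<2c_*\}$ until time $t+e^{c_*\beta}$. This set is contained in the disjoint union of the wells. ∎

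### A.3 Many particles

**Lemma A.3.** *Let $X^1,\dots,X^{2N}$ be $\eta$-perturbed diffusions in a common filtration, with deterministic starting points and independent Brownian motions. Let $E_a$ be a measurable set of paths on $[0,T]$ that has probability at most $p\le1$ for every $\eta$-perturbed diffusion started at $X_0^a$. Then*

$$
\mathbb P\big(\#\{a:X^a\in E_a\}\ge\zeta N\big)\le4^Np^{\zeta N}.
$$

**Proof.** Put $W^a=B^a+\sqrt{\beta/2}\int b^a\,dt$ and $\eta'=\eta\sqrt{\beta/2}$. Under an equivalent measure, the $W^a$ are independent Brownian motions and $X^a$ is the unperturbed strong solution driven by $W^a$. As in the treatment of drift uncertainty by Chen and Epstein (2002), solve

$$
Y_t^a=\mathbf 1_{\{X^a\in E_a\}}+\int_t^T\eta'|U_s^a|\,ds-\int_t^TU_s^a\cdot dW_s^a
$$

in the filtration of $W^a$. Backward equations with a Lipschitz driver and square-integrable terminal value are uniquely solvable and obey a comparison principle (El Karoui et al., 1997). Hence $0\le Y^a\le1$. Giving $W^a$ the drift $\eta'U^a/|U^a|$ makes $Y^a$ a martingale and $X^a$ an $\eta$-perturbed diffusion. Thus $Y_0^a\le p$.

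Under the original measure, each $Y^a$ has nonpositive drift, and distinct $Y^a$ have zero covariation. Every product $\prod_{a\in S}Y^a$ is therefore a supermartingale. All events indexed by $S$ thus occur with probability at most $p^{|S|}$. Sum over the at most $4^N$ sets with $|S|\ge\zeta N$. ∎

### A.4 A flux estimate

The next lemma controls drift perturbations over arbitrarily long times with only a polynomial loss in $\beta$.

**Lemma A.4.** *Let $V$ be smooth with $\|\nabla V\|_\infty\le R$, and let $\beta\ge2$. There is $C=C(n,R)$ such that every smooth $g$ satisfies*

$$
\|\nabla g\|_{L^1(\pi)}\le C\beta^n\|Lg\|_{L^1(\pi)}. \tag{18}
$$

*Put $\Lambda=C\beta^{n+2}$. Suppose $m_t=u_t\pi$ solves the Fokker–Planck equation with drift $-\nabla V+b_t(x)$, where $|b|\le\eta\le1/(2\Lambda)$ and $u_0$ is bounded. Then*

$$
\|u_t-P_tu_0\|_\infty\le2\Lambda\eta\|u_0\|_\infty,
$$

$$
|\langle g,m_t\rangle-\langle P_tg,m_0\rangle|\le2\eta\|u_0\|_\infty\int_0^t\|\nabla P_sg\|_{L^1(\pi)}\,ds .
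$$

**Proof.** Normalize $\pi$ to be a probability measure. For (18) we use the truncation method of Boccardo and Gallouët (1989). Let $F=\beta\|Lg\|_{L^1(\pi)}$. Testing $Lg$ against the truncation of $g-c$ at $\pm k$ gives

$$
\int_{\{|g-c|<k\}}|\nabla g|^2d\pi\le kF\qquad(c\in\mathbb R,\ k>0).
$$

Divide the torus into cubes $Q$ of side comparable to $1/\beta$. On each cube the density of $\pi$ is comparable to a constant $\pi_Q$. Rescale $Q$ to the unit cube, and let $c$ be a median of $g$ there. The inequality becomes $\int_{\{|g-c|<k\}}|\nabla g|^2\le kM$, with $M=C\beta^{n-2}F/\pi_Q$.

The Sobolev–Poincaré inequality with an exponent $q>2$ gives $|\{|g-c|\ge k\}|\le(CM/k)^{q/2}$. Applying Cauchy–Schwarz on the dyadic level sets,

$$
\int|\nabla g|\le M+\sum_{k=2^iM,\ i\ge0}(2kM)^{1/2}(CM/k)^{q/4}\le CM .
$$

In the original variables, $\int_Q|\nabla g|\,d\pi\le CF/\beta$. Summing over the cubes proves (18).

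We next show that

$$
\int_0^\infty\|\nabla P_tg\|_{L^1(\pi)}\,dt\le\Lambda\|g\|_{L^1(\pi)}. \tag{19}
$$

Take $\|g\|_{L^1(\pi)}=1$. In the variables $(\beta x,\beta t)$, the generator is the Laplacian plus a bounded drift, and $\log\pi$ is $R$-Lipschitz. The Gaussian bounds for the kernel and its gradient give

$$
\|\nabla P_tg\|_{L^1(\pi)}\le C(\beta/t)^{1/2}\quad(t\le2/\beta),\qquad\|P_{1/\beta}g\|_\infty\le e^{C\beta}.
$$

For $1/p=1-1/\beta$, interpolation yields $\|P_{1/\beta}g\|_{L^p(\pi)}\le C$.

A symmetric Markov semigroup extends to a holomorphic contraction semigroup on $L^p$, in the sector whose half-angle is $1-|2/p-1|$ times a right angle (Stein, 1970, Chapter III). Here that angle is of order $1/\beta$. Cauchy's estimate therefore gives $\|LP_tg\|_{L^1(\pi)}\le C\beta/t$ for $t\ge2/\beta$.

Integrating this bound up to time $e^{C'\beta}$ contributes $O(\beta^2)$. For $C'$ large, the remaining integral is at most $1$, since the spectral gap is at least $e^{-C\beta}$. Together with (18), this proves (19).

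Finally, Duhamel's formula reads

$$
\langle g,m_t\rangle-\langle P_tg,m_0\rangle=\int_0^t\!\int b_s\cdot\nabla P_{t-s}g\;u_s\,d\pi\,ds .
$$

By (19) and duality, $\|u_t-P_tu_0\|_\infty\le\Lambda\eta\sup_{s\le t}\|u_s\|_\infty$. This supremum is finite, so it is at most $2\|u_0\|_\infty$. Both assertions follow. ∎

## Appendix B. Supplementary discussion of regularity

**Proposition B.1.** *A regular MNE is the only MNE of its game, and the smooth payoffs having one form a $C^2$-open set. Suppose $f$ has an MNE $m^*$ with $k_X\le nk_Y+1$ atoms on $\mathcal X$ and $k_Y\le nk_X+1$ atoms on $\mathcal Y$. Then $f$ is a $C^\infty$-limit of payoffs for which $m^*$ is a regular MNE.*

**Proof.** Equilibria of zero-sum games are interchangeable. Any other MNE $m$ is therefore carried by the ground points, and $Km$ is minimal at each of them. Applying (R2) to $m-m^*$ gives uniqueness.

For openness, consider the equations in $(w,p)$ stating that the atoms are critical points of the potential, with equal values on each torus. Their Jacobian is invertible by the proof of Lemma 8. The solution therefore persists under $C^2$-small changes of $f$. Its atoms remain the only global minima, so it is an MNE. Conditions (R1) and (R2) persist as well.

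For density, let $x_i,y_l$ be the atoms. We make three perturbations, each much smaller than the previous one.

First add $u(x)-v(y)$, where $u,v\ge0$ are small and vanish exactly at the atoms, with positive definite Hessians there. The atoms become the only global minima of the potential, and they are nondegenerate.

Next consider the $nk_X\times k_Y$ matrix $(\nabla_xf(x_i,y_l))$, which annihilates the weight vector of $\nu^*$. Among such matrices, those of rank $k_Y-1$ are dense, because $k_Y-1\le nk_X$. Their kernel contains no nonzero vector of sum zero. The same applies to $(\nabla_yf(x_i,y_l))$. Adjusting these derivatives while keeping the values $f(x_i,y_l)$ gives (R2) and preserves the equilibrium.

Finally, add a separable term supported away from the atoms that makes the potential Morse, with distinct values at its other critical points. At most two components of a sublevel set then merge at each level, so (R1) holds. ∎
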